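# Causal discovery of linear acyclic models from ranks alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear acyclic models are a standard tool for inferring causal relations from continuous data, but linearity presupposes that each variable is measured on the right scale. For known scales, Hoyer et al. (2008) showed that the distribution of such a model determines exactly its `ngDAG` pattern. We ask what remains identifiable when every variable passes through an unknown monotone function, so that only the copula is available. We give an exact graphical condition for two `ngDAG`s to have faithful instantiations with the same copula. No smoothness, support or moment conditions are imposed. Outside connected components with at most two variables, the only new ambiguity is the reversal of certain directed paths with a leaf at one end, and it requires disturbances from four families derived from the gamma and beta laws. In particular, if every variable has at least two neighbours, the copula determines the `ngDAG` pattern whatever the disturbances are.

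## 1 INTRODUCTION

Conditional independencies identify a causal graph only up to d-separation-equivalence (Spirtes et al. 1993). In a linear model, non-Gaussian disturbances reveal more (Shimizu et al. 2006). Hoyer et al. (2008) determined how much more when Gaussian and non-Gaussian disturbances occur together: the identifiable object is a partly directed graph, the `ngDAG` pattern.

Their theorem assumes that the linearly related variables are themselves observed. Often one sees only a sensor response, a score or a percentile. An unknown monotone distortion destroys linearity and can give each variable any continuous distribution, so one might expect it to erase the information carried by non-Gaussianity. We show that this information almost always survives, and we determine exactly the graphs for which it can fail to do so.

Section 2 defines the models and Section 3 reviews earlier results. Section 4 states the characterization, and Section 5 gives examples of the exceptions. Sections 6 and 7 contain open questions and a summary. The proofs are in the Appendix.

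## 2 DISTORTED LINEAR MODELS

We consider data generated as follows.

1. The variables $x_1,\dots,x_n$ are the nodes of a directed acyclic graph (DAG), and
$$x_i=\sum_{j\in \mathrm{pa}(i)} b_{ij}x_j+e_i,\qquad b_{ij}\neq0. \tag{1}$$
2. The disturbances $e_i$ are independent and have arbitrary densities.
3. The distribution is faithful: every conditional independence corresponds to a d-separation in the DAG.
4. Each $x_i$ is observed through an unknown function that is strictly monotone on a set of probability one.

A *model* is a system satisfying 1–3, which are the assumptions of Hoyer et al. (2008). Changing the sign of a variable preserves them, so we may take the distortions to be increasing. Two models $M$ and $\tilde M$ can then produce the same observations exactly when they have the same *copula*. This is the law of $(F_1(x_1),\dots,F_n(x_n))$, where $F_i$ is the distribution function of $x_i$, and it is what the ranks reveal in the large-sample limit.

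Models with the same copula can be placed on one probability space with
$$\tilde x_i=f_i(x_i),\qquad f_i=\tilde F_i^{-1}\circ F_i .$$
Each $f_i$ is nondecreasing and almost surely invertible, but need not be continuous. By the *range* of a random variable $X$ we mean the open interval $\{t:0<P(X\le t)<1\}$.

## 3 EXISTING RESULTS

An `ngDAG` is a DAG whose nodes are marked Gaussian or non-Gaussian. A model *instantiates* it if the model has that DAG and its disturbances agree with the marks. We count the marks as part of the pattern. Thus two `ngDAG`s have the same *pattern* when they have the same marks, are d-separation-equivalent, and agree on every edge with a non-Gaussian endpoint. Theorem 1 of Hoyer et al. (2008) states that two `ngDAG`s yield the same family of distributions if and only if they have the same pattern.

Later work characterizes equivalence for partially linear Gaussian models (Rothenhäusler et al. 2018), cyclic Gaussian models (Ghassami et al. 2020), and non-Gaussian models with cycles and latent variables (Dai et al. 2026). None of these allows distorted observations. Harris and Drton (2013) allow monotone distortions when all disturbances are Gaussian, and recover the d-separation-equivalence class.

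The closest work is that of Zhang and Hyvärinen (2009) on post-nonlinear models. Their mechanisms may be nonlinear, but their classification concerns two variables. It assumes three derivatives and an everywhere positive disturbance density. The non-identifiable disturbances they find are, in our terminology, Gaussian, log-gamma and logit-beta. They point out that these examples contradict the separability theorem for post-nonlinear mixtures of Achard and Jutten (2005), so that theorem cannot replace linear independent component analysis in the argument of Hoyer et al.

Peters et al. (2011) prove identifiability for many variables within classes whose conditional two-variable submodels are identifiable. That hypothesis excludes the cases in which a nontrivial equivalence class arises. Our question is what can be identified when no disturbance is excluded.

## 4 COPULA-EQUIVALENCE

We first describe when a single edge can be turned around.

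**Definition 1** *A distribution is **exceptional** if it is an affine image of the law of $\gamma$, $\log\gamma$, $\log\beta$ or $\log(\beta/(1-\beta))$, where $\gamma$ has a gamma distribution and $\beta$ a beta distribution.*

**Definition 2** *A pair $(X,Y)$ with ranges $I,J$ is **reversible** by monotone functions $f:I\to\mathbb R$ and $g:J\to\mathbb R$ if*
$$Y=X+E,\qquad f(X)=g(Y)+\tilde E,$$
*where $X,E$ are independent with densities, and so are $g(Y),\tilde E$.*

**Lemma 1** *Every reversible pair has the following properties.*

*(a) $E$ and $\tilde E$ are both Gaussian or both exceptional. They are Gaussian if and only if $f$ and $g$ are both affine.*

*(b) The ranges of $E$ and $\tilde E$ are both $\mathbb R$ or both half-lines. If the range of $E$ has a finite endpoint $u_0$, then $J=I+u_0$ and $f(x)-g(x+u_0)$ is constant.*

*(c) $X$ and $Y$ have almost everywhere positive densities on their ranges. The functions $f,g$ are locally absolutely continuous, and unbounded at each finite endpoint of their domains.*

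*(d) If $X$ is Gaussian and $E$ is not, then $E$ and $\tilde E$ are affine images of exponential variables.*

This lemma is a tool. For smooth positive densities its list of laws is due to Zhang and Hyvärinen (2009), and Koudou and Vallois (2012) study a related functional equation. We give a full proof because our setting provides no regularity.

The next lemma shows that a surrounding graph removes most of these reversals. It uses the covered edges of Chickering (1995).

**Definition 3** *Suppose that $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$ and that $e_i,e_j$ are Gaussian. The **Gaussian reversal** of $i\to j$ refactors the Gaussian conditional law of $(x_i,x_j)$ given $x_{\mathrm{pa}(i)}$ in the opposite order.*

This operation reverses one edge and preserves the distribution and the pattern. By faithfulness, no coefficient becomes zero.

**Lemma 2** *Let $M$ and $\tilde M$ have the same copula. After suitable Gaussian reversals in $\tilde M$, every edge $i\to j$ of $M$ that is reversed in $\tilde M$ has three properties: $i$ is the only parent of $j$ in $M$; $j$ is the only parent of $i$ in $\tilde M$; and $e_j$ is exceptional.*

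**Definition 4** *A **free chain** in an `ngDAG` is a directed path $i_0\to\dots\to i_m$, $m\ge1$, such that*

1. *$i_0$ has no parent, and each other node has its predecessor as its only parent;*
2. *at most one of its nodes has a child off the path;*
3. *all its nodes are marked non-Gaussian.*

At least one end of a free chain is a leaf, that is, a node with exactly one neighbour. We can now state the main result.

**Theorem 1** *Let $D$ and $\tilde D$ be `ngDAG`s on the same variables, and let every connected component of $D$ have at least three nodes. The following are equivalent.*

*(i) Some model $M$ instantiating $D$ has the same copula as some model $\tilde M$ instantiating $\tilde D$.*

*(ii) $\tilde D$ has the same pattern as an `ngDAG` obtained from $D$ by reversing a possibly empty family of node-disjoint free chains.*

*Given $M$ and $\tilde M$, the chains can be chosen so that on each of them every node but the first has an exceptional disturbance in $M$.*

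In particular, the copula determines which disturbances are Gaussian, although it contains no marginal information. Components with fewer than three nodes are treated in Section 5.

**Corollary 1** *Let $M$ have no isolated node. Suppose that $M$ has no leaf, or that no node with a parent has an exceptional disturbance. Then every model with the same copula has the same pattern as $M$. After Gaussian reversals, it has the `ngDAG` of $M$ and coefficients $\kappa_i b_{ij}/\kappa_j$, for some constants $\kappa_i>0$.*

**Corollary 2** *Two `ngDAG`s without isolated nodes yield the same family of copulas if and only if they have the same pattern.*

Equal families of distributions have equal families of copulas, so Corollary 2 strengthens the identifiability half of the theorem of Hoyer et al. Theorem 1 goes further, since it decides when two families have even one copula in common.

As an illustration, take their example $x\to y\to z$, in which only $e_z$ is non-Gaussian. It has no free chain, so the copula determines its pattern for every law of $e_z$. This includes exponential $e_z$, for which the pair $(y,z)$ taken alone is reversible, as we show next.

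## 5 EXAMPLES

**Exponential disturbances.** Let $X$ have a density $p$ that is positive on $(l,\infty)$ and zero elsewhere, where $l\ge-\infty$. Let $E$ be standard exponential, and put $H(x)=\int_l^x e^tp(t)\,dt$. Then
$$P(X\le x\mid Y=y)=H(x)/H(y),\qquad x<y .$$
Hence $H(X)/H(Y)$ is uniform and independent of $Y$, and the pair is reversible with $f=g=\log H$.

**A reversible path.** Let $\gamma_0,\dots,\gamma_m$ be independent gamma variables with unit scale, and let $T_l=\gamma_l+\dots+\gamma_m$ for $l\ge1$. Put
$$x_0=\log\gamma_0,\qquad x_l=\log\frac{\gamma_0}{T_l},\qquad \tilde x_l=\log\frac{\gamma_0}{\gamma_0+T_l}=-\log(1+e^{-x_l}). \tag{2}$$
The successive ratios of nested gamma sums are independent beta variables, independent also of the largest sum (see Lukacs 1955). Consequently $x_0\to x_1\to\dots\to x_m$ is linear, with unit coefficients and disturbances $\log\gamma_0$, $-\log T_1$ and $\log(T_{l-1}/T_l)$.

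The same fact, applied to $\gamma_0$ and the sums $\gamma_0+T_l$, shows that $\tilde x_m\to\dots\to\tilde x_1\to x_0$ is linear. Its disturbances are log-beta, except for the last, $\log(\gamma_0+T_1)$. The variable $x_0$ is not transformed, so it can feed any further linear model.

**Small components.** Distinct components are independent and can be treated separately. The copula says nothing about the mark of an isolated node. On a two-node component, `ngDAG`s with the same direction share a copula exactly when their marks agree. With opposite directions they share a copula exactly when

- all four disturbances are Gaussian, or
- both effects are marked non-Gaussian and at most one of the two causes is marked Gaussian.

The Gaussian reversal and the two examples above realize these cases. Necessity follows from Lemmas 1 and 2 and Step 2 of the proof of Theorem 1, except for the restriction on the causes. For that restriction, suppose $X$ is Gaussian and $E$ is not. By Lemma 1(d) both disturbances are exponential, and the conditional law displayed above makes $g$ an affine function of $\log H$. Since $H$ is bounded, $g(Y)$ is not Gaussian.

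## 6 FUTURE WORK

Our results concern the large-sample limit. We have not constructed a rank-based estimator, and we do not know how the required sample size grows as a free chain approaches the exceptional laws. It would also be useful to characterize equal copulas without faithfulness, or in the presence of latent confounders.

## 7 SUMMARY

We have determined exactly which `ngDAG`s can be confused when each variable is observed on an unknown monotone scale. In components with at least three nodes, the only ambiguity beyond the `ngDAG` pattern is the reversal of free chains. This holds for arbitrary disturbance densities and arbitrary monotone distortions.

# APPENDIX

We write AC for locally absolutely continuous, and use three standard facts.

- **(F1)** A locally finite measure on $\mathbb R$ that is invariant under uncountably many translations is a multiple of Lebesgue measure, because these translations form a closed group. We apply this to Stieltjes measures of monotone functions and to restrictions of Lebesgue measure.
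- **(F2)** A continuous strictly increasing function is AC if and only if it maps null sets to null sets, and also if and only if its inverse has nonzero derivative almost everywhere (Banach–Zarecki).
- **(F3)** If a sum of independent variables is Gaussian, so is each summand (Cramér).

## Proof of Lemma 1

Put $\tilde X=f(X)$ and $\tilde Y=g(Y)$. These variables have no atoms, so $f$ and $g$ have monotone almost sure inverses. The hypotheses are symmetric under
$$(X,Y,E,f,g)\leftrightarrow(\tilde Y,\tilde X,\tilde E,g^{-1},f^{-1}).$$

Let $p,q,r,\tilde p,\tilde q$ be the densities of $X,E,Y,\tilde X,\tilde E$. We take $r$ and $\tilde p$ to be the convolution integrals, which are lower semicontinuous. Let $Q,\tilde Q$ be the ranges of $E,\tilde E$, so that $J=I+Q$. Write $u=y-x$ and $v=f(x)-g(y)$.

Both $(X,Y)$ and $(\tilde X,\tilde Y)$ are positively quadrant dependent. If $f$ and $g$ had opposite directions, $X$ and $X+E$ would therefore be independent, which is impossible. After a change of sign, we assume that both functions are nondecreasing.

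Steps 1–6 establish regularity, using in part the classical method of averaging a functional equation (see Járai 2005). Step 7 solves the equation.

*Step 1: the marginals.* The density of the joint law relative to the product of the marginals is unchanged by the two transformations. Hence
$$\frac{q(y-x)}{r(y)}=\frac{\tilde q(f(x)-g(y))}{\tilde p(f(x))}\qquad P_X\otimes P_Y\text{-a.e.} \tag{3}$$
Let $k_z=\tilde q(\tilde X-z)/\tilde p(\tilde X)$. The map $z\mapsto k_z$ is continuous in $L^1$. Let $S$ be the set of $(y,z)$ such that $0<r(y)<\infty$ and $q(y-X)=r(y)k_z$ almost surely. On $S$ we have $\mathbb E k_z=1$. So $k_z$ determines the whole density $\tilde q(\cdot-z)$, and $y$ determines $z$.

We claim that $S$ is closed and that $r$ is continuous along it. Let $(y_n,z_n)\in S$ tend to $(y,z)$. Since $X$ and $\tilde X$ have densities, $q(y_n-X)\to q(y-X)$ and $k_{z_n}\to k_z$ in probability, and the indicators of their positivity converge too. The two limits are thus positive on the same event, which has positive probability because $\mathbb Ek_z=1$. It follows that $r(y_n)\to\rho\in(0,\infty)$ and $q(y-X)=\rho k_z$. Taking expectations gives $\rho=r(y)$, which proves the claim.

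As $g$ is locally bounded, $r$ is therefore positive at each point of $J$ in the support of $Y$. By lower semicontinuity this support is open in $J$, so it contains $J$. Both $(y,g(y-))$ and $(y,g(y+))$ then lie in $S$, so $g$ is continuous. Also, $r$ is positive and continuous on $J$. Since $\tilde Y$ has a density, $g$ is strictly increasing and $g^{-1}$ is AC by (F2).

By symmetry, $\tilde p$ is positive and continuous on $f(I)$, and $f$ is an AC homeomorphism onto $f(I)$. Equation (3) holds for every $y$ and almost every value of $f(x)$, and also for every $x$ and almost every $y$.

*Step 2: for each $u_0\in Q$, the function $f(x)-g(x+u_0)$ is not constant on $I$.* Suppose it equals $v_0$. The event $\{E>u_0\}=\{\tilde E<v_0\}$ is then independent of $X$ and independent of $Y$, and its probability lies in $(0,1)$. So $\arctan Y-\arctan(X+u_0)$ has the same mean given this event as given its complement. But it is positive on the event and nonpositive on the complement.

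*Step 3: the disturbance densities.* Put $w_u(y)=f(y-u)-g(y)$. We may assume that, for each $u\in Q$, $w_u'\ne0$ on a set of positive measure. If $g$ is AC, this follows from Step 2. Otherwise (F2) shows that $(g^{-1})'$ vanishes on a set of positive measure while $(f^{-1})'>0$ almost everywhere, so the property holds after applying the symmetry.

Fix $u_0\in Q$, and let $\sigma$ be the singular part of $dg$. Choose $y_0$ at which $w_{u_0}'\neq0$ and $\sigma$ has derivative zero. Let $T$ be a sufficiently short interval starting at $y_0$. For $u$ near $u_0$, the images $w_u(T)$ contain a common interval of length greater than $2\sigma(T)$. Each $w_u$ maps null subsets of $T$ to sets of measure at most $\sigma(T)$.

Hence, for almost all $u_1,u_2$ near $u_0$, there are $y_1,y_2\in T$ with $w_{u_1}(y_1)=w_{u_2}(y_2)$ such that (3) holds at both points $(y_i-u_i,y_i)$. The denominators in (3) are positive and continuous. So for any $\delta>0$ we get $q(u_1)\le(1+\delta)q(u_2)$ almost everywhere on some neighbourhood of $u_0$. Since $Q$ is connected, $q$ has a positive continuous version on $Q$.

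Now (3) with $y$ fixed gives the same for $\tilde q$ on $\tilde Q$, and shows that
$$g(y)+\tilde Q=f\big(I\cap(y-Q)\big). \tag{4}$$
Thus $u\in Q$ and $v\in\tilde Q$ define the same convex open set $\Omega\subset I\times J$. With the continuous functions $\phi=\log q$, $\psi=\log\tilde q$, $A=\log\tilde p\circ f$ and $B=\log r$, we have
$$\phi(u)-\psi(v)=B(y)-A(x)\quad\text{on }\Omega. \tag{5}$$

Suppose $Q$ has a finite endpoint $u_0$, say the lower one. Taking suprema in (4) gives $g(y)+\sup\tilde Q=f(y-u_0)$ on $I+u_0$. Beyond $I+u_0$ the function $g$ would be constant, so $J=I+u_0$.

If $Q$ were bounded, of length $d$, this argument at both ends would give $I=J=\mathbb R$ and show that $v$ is invariant under $(x,y)\mapsto(x+d,y+d)$. By (5), $r(y+d)/r(y)$ would be constant, contradicting integrability. This proves (b).

*Step 4: bounded variation.* Fix $u_0\in Q$. By Step 2, the line $u=u_0$ contains a point near which $v$ is not constant on the line. Close to that point, choose a segment $\tilde\Gamma$ of the line, lying over an interval $I_0$ of values of $x$, with different values of $v$ at its ends. Take $v_0$ strictly between these values, and let $\Gamma$ be the arc $v=v_0$ over $I_0$.

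The ends of $\Gamma$ lie on opposite sides of the line. So $K=u(\Gamma)$ is a neighbourhood of $u_0$, and $\tilde K=v(\tilde\Gamma)$ is a neighbourhood of $v_0$. Since $u_0$ was arbitrary, we obtain:

$(*)$ *A function on $\Omega$ that depends only on $u$, and also only on $v$, is constant.*

If the segment is close enough to the chosen point, the $y$-coordinates of both arcs lie in a compact interval $J_0\subset I+u_0$. Let $V_N(h;T)$ denote the supremum of $\sum_{i=1}^N|h(t_i)-h(t_{i-1})|$ over $t_0\le\dots\le t_N$ in $T$. This seminorm is finite for continuous $h$ and compact $T$. Restricting (5) to the two arcs, and lifting monotone sequences by the intermediate value theorem, gives
$$\max\{V_N(\phi;K),V_N(\psi;\tilde K)\}\le W_N:=V_N(A;I_0)+V_N(B;J_0).$$

For $y_1\in J_0$, choose a smooth probability density $\chi$ supported close to $f(y_1-u_0)$, and put $k=(\chi\circ f)f'\in L^1$. For $y$ in a small interval $U$ around $y_1$, averaging (5) gives
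$$B(y)=\int\phi(y-x)k(x)\,dx-\int\psi(z-g(y))\chi(z)\,dz+\text{const},$$
with all arguments of $\phi$ interior to $K$. The second integral is a smooth function of $g(y)$. Splitting $k$ into a smooth function and one of $L^1$-norm at most $\epsilon$ yields
$$V_N(B;U)\le\epsilon V_N(\phi;K)+C_\epsilon ,$$
with $C_\epsilon$ independent of $N$.

Finitely many such intervals, chosen independently of $\epsilon$, cover $J_0$. Thus $V_N(B;J_0)\le W_N/4+C$. The symmetric argument, which uses that $g^{-1}$ is AC, gives the same bound for $V_N(A;I_0)$. So $W_N\le4C$ for all $N$. Hence $\phi$ is locally of bounded variation. So is $\psi$ by symmetry, and so are $A$ and $B$ by (5).

*Step 5: absolute continuity.* Let $\phi_s,\psi_s$ be the singular parts of $\phi,\psi$, with Stieltjes measures carried by null sets $Z,\tilde Z$. For fixed $x$, the Stieltjes measure of $y\mapsto\phi_s(u)-\psi_s(v)$ is carried by $\{y:u\in Z\text{ or }v\in\tilde Z\}$. By (5), it is also absolutely continuous with respect to $dy+dg+|dB|$. Since $X$ and $\tilde X$ have densities, Fubini's theorem shows that the carrying set is null for the latter measure, for $P_X$-almost every $x$.

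By continuity, $\phi_s(u)-\psi_s(v)$ does not depend on $y$. By symmetry it does not depend on $x$. Then $(*)$ shows that $\phi_s$ and $\psi_s$ are constant, so $\phi$ and $\psi$ are AC.

Mixed differences in (5) show that $\phi$ is affine near $u$ if and only if $\psi$ is affine near $v$. By $(*)$, either both are affine throughout or neither is affine on any interval. In the first case $E$ and $\tilde E$ are affine images of exponential variables, and (b) shows that $g$ and $f^{-1}$ are AC. Until the end of Step 7 we assume the second case.

For each $x$ we have $dB=\phi'(u)\,dy+\psi'(v)\,dg$. Thus $\psi'(v)=(dB/d\sigma)(y)$ for $\sigma$-almost every $y\in x+Q$. If $\sigma\neq0$, Fubini's theorem for $df\otimes\sigma$ makes $\psi'$ almost everywhere constant, which we have excluded. So $g$ is AC, and by symmetry so is $f^{-1}$.

*Step 6: smoothness.* Put $\xi=1/f'$ and $\eta=1/g'$, which are finite and positive almost everywhere. Differentiating (5) in each variable and eliminating $\psi'$ gives, almost everywhere,
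$$\phi'(y-x)\,(\eta(y)-\xi(x))=\beta(y)-\alpha(x), \tag{6}$$
where $\alpha=\xi A'$ and $\beta=\eta B'$.

Fix $y_0\in J$. As $\phi$ is nowhere affine, there is a bounded function $\chi$, compactly supported in $I\cap(y_0-Q)$, such that $\chi\xi$ and $\chi\alpha$ are bounded, $\int\chi=0$ and $(\chi*\phi')(y_0)\ne0$. Near $y_0$, equation (6) gives
$$\eta=\frac{(\chi\xi)*\phi'-\int\chi\alpha}{\chi*\phi'} .$$
So $\eta$ has a continuous version, which is smooth if $\phi$ is. Averaging with $\int\chi=1$ gives the same for $\beta$. Averaging in $y$ gives it for $\xi$ and $\alpha$.

Step 2 now implies:

$(**)$ *For every $u\in Q$ there is $x\in I$ with $\eta(x+u)\neq\xi(x)$.*

Put $y=x+u$ in (6), and integrate against a smooth bump concentrated near such an $x$. This expresses $\phi'$ locally as a ratio of smooth functions with nonzero denominator. Hence $\phi,\xi,\eta,\alpha,\beta$ are smooth. Finally, $\xi$ and $\eta$ have no zeros, because their reciprocals are locally integrable.

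*Step 7: solution.* Applying $\partial_x\partial_y$ to (6) gives
$$\phi'''(\eta-\xi)+\phi''(\xi'+\eta')=0.$$
By $(**)$ this is locally a regular linear differential equation for $\phi''$. Since $\phi$ is nowhere affine, $\phi''$ has no zero. With $\omega=\phi'''/\phi''$ we get
$$\omega(y-x)\,(\eta(y)-\xi(x))+\xi'(x)+\eta'(y)=0. \tag{7}$$
Applying $\partial_x\partial_y$ again, and using (7) and $(**)$, gives $\omega''=\omega\omega'$. So $\lambda=\omega^2/4-\omega'/2$ is constant, and $\mu=|\phi''|^{-1/2}$ satisfies $\mu''=\lambda\mu$. As $\mu$ is positive on an unbounded interval, $\lambda\ge0$.

Suppose $Q=\mathbb R$. Up to a constant factor and an affine change of $u$, the function $\mu$ is $1$, $e^{-u/2}$ or $\cosh(u/2)$. The resulting integrable densities are Gaussian, or proportional to $\exp(au-ce^u)$, or proportional to $e^{au}(1+e^u)^{-c}$. The last two are log-gamma and logit-beta.

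Suppose $Q$ is a half-line, normalized to $(0,\infty)$. Then $\xi=\eta$ by (b). If $\mu(0+)\ne0$, then $\omega$ is bounded near $0$, and letting $y\downarrow x$ in (7) makes $\xi$ constant, contrary to $(**)$. So $\mu$ is $u$ or $\sinh(u/2)$, up to scaling. The densities are proportional to $u^ce^{-au}$ or $(1-e^{-u})^ce^{-au}$, which are gamma and reflected log-beta.

*Step 8: conclusion.* In all cases $E$ is Gaussian or exceptional. If it is Gaussian, then $\omega=0$, and (7) makes $\eta$ affine. Being positive on $J=\mathbb R$, $\eta$ is constant, and then so is $\xi$. Conversely, if $f$ and $g$ are affine, their slopes differ by Step 2. Then $Q=\mathbb R$ by (b), and $\omega=0$ by (7). Symmetry completes (a).

We have shown that $f$, $g$ and their inverses are AC, which with Step 1 gives the positivity in (c). If $Q=\mathbb R$, then $J=f(I)=\mathbb R$. If $Q=(0,\infty)$, then $I=J$ is unbounded above and $f-g$ is constant. In that case $\tilde Q$, and hence $f(I)$, is unbounded below. This proves (c).

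For (d), suppose that $X$ is Gaussian, $E$ is not, and $\phi$ is not affine. Differentiating (7) twice in $x$ gives $\xi'''=4\lambda\xi'$. Since $\log p=A-\log\xi$, equation (6) gives, for fixed $y$,
$$(\log p)'(x)=\frac{\beta(y)-\phi'(y-x)(\eta(y)-\xi(x))-\xi'(x)}{\xi(x)} .$$
If $\lambda>0$, the right side is a rational function of $e^{2\sqrt\lambda x}$. If $\lambda=0$, then $E$ is of gamma type and $\xi$ is a polynomial, so the right side stays bounded as $|y-x|\to\infty$. In neither case is it a nonconstant affine function, as it must be for Gaussian $X$. ∎

## Proof of Lemma 2

The two models have the same conditional independencies. By faithfulness their DAGs $G,\tilde G$ are d-separation-equivalent, so they have the same skeleton and unshielded colliders (Verma and Pearl 1990). We use induction on the number of nodes. As in Peters et al. (2011), we compare a sink of one graph with its last child in the other.

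Let $s$ be a sink of $G$. If it is also a sink of $\tilde G$, delete it from both models and apply the induction hypothesis. Gaussian reversals in the smaller model remain valid in the full one.

Otherwise let $k_1,\dots,k_m$ be the children of $s$ in $\tilde G$, in a causal order. Put $k_0=s$ and $C_i=\mathrm{pa}_{\tilde G}(s)\cup\{k_0,\dots,k_i\}$. Then
$$\mathrm{pa}_{\tilde G}(k_i)=C_i\setminus\{k_i\},\qquad \mathrm{pa}_G(s)=C_m\setminus\{s\}. \tag{8}$$
Indeed, for $i\ge1$, another parent of $k_i$ not adjacent to $s$ would give an unshielded collider in $\tilde G$ only. Another neighbour of $s$ not adjacent to $k_i$ would give one in $G$ only.

Put $c=k_m$ and $R=C_m\setminus\{s,c\}$. The equations for $s$ in $M$ and for $c$ in $\tilde M$ read
$$x_s=b_{sc}x_c+t+e_s,\qquad \tilde x_c=\tilde b_{cs}\tilde x_s+\tau+\tilde e_c,$$
where $t$ is linear in $x_R$ and $\tau$ is linear in $\tilde x_R$. Given almost any value of $x_R$, the pair $(b_{sc}x_c,x_s)$ is therefore reversible. Its disturbances are $e_s+t$ and $\tilde e_c+\tau$, and the functions $f(x)=f_c(x/b_{sc})$ and $g=\tilde b_{cs}f_s$ do not depend on $x_R$. By Lemma 1(a) there are three cases.

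We will twice use the following observation. Suppose a density satisfies
$$\rho(y)\,q(w-by)=\pi_1(y)\pi_2(w)e^{L(y,w)}\quad\text{a.e.}, \tag{9}$$
with $b\ne0$ and $L$ finite. Then uncountably many translates of $\{q>0\}$ agree with $\{\pi_2>0\}$ up to null sets. By (F1), $q$ and $\pi_2$ are positive almost everywhere.

*Case 1: $e_s$ is Gaussian.* Then $f_s$ is affine on $\mathbb R$. We show by downward induction on $i$ that $\tilde x_s$, given the other variables in $C_i$, is Gaussian with a nonrandom variance. For $i=m$ this is the equation for $s$ in $M$.

Assume it for some $i\ge1$, and condition on $C_{i-1}\setminus\{s\}$. The density of $(\tilde x_s,\tilde x_{k_i})$ has the form (9), where $q$ is a translate of the density of $\tilde e_{k_i}$, $\pi_1(y)=e^{-\theta y^2}$ with $\theta$ nonrandom, and $L=y\,\ell(w)$. Take logarithms, then two differences in $y$ and one in $w$. All third differences of the measurable function $\log q$ vanish almost everywhere, so it is quadratic and $\tilde e_{k_i}$ is Gaussian. By (9), $\rho$ is Gaussian, with variance determined by $\theta$, $b$ and the variance of $\tilde e_{k_i}$. This completes the downward step.

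At $i=0$ we find that $\tilde e_s$ is Gaussian too. By (8) we can apply Gaussian reversals to $s\to k_1,\dots,s\to k_m$ in turn. Then $s$ is a common sink, a case already treated.

*Case 2: $e_s$ is exceptional and $R=\emptyset$.* The edge $c\to s$ has the three required properties. Delete $s$ from both models. In $\tilde M$ the node $c$ becomes a root with disturbance $\tilde x_c$, which is non-Gaussian by (F3). The reduced DAGs are d-separation-equivalent, so both reduced models are faithful.

Apply the induction hypothesis. Its Gaussian reversals do not involve $c$, so they are valid in the full model. The node $c$ stays a root in the reduced $\tilde M$, so no other reversed edge points into it there. Restoring $s\to c$ therefore preserves the required properties.

*Case 3: $e_s$ is exceptional and $R\neq\emptyset$.* We show that this is impossible. The variables $t$ and $\tau$ have densities, so each takes uncountably many values on any event of probability one. Also, $f$ and $g$ are finite inside the unconditional ranges. By Lemma 1(c), the conditional ranges $I,J$ thus equal the unconditional ones.

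Suppose the range of $e_s$ has a finite endpoint $u_0$. By Lemma 1(b), for uncountably many $t$ we have $J=I+u_0+t$, with $f(x)-g(x+u_0+t)$ constant in $x$. So $I=J=\mathbb R$, and (F1) makes $g$ and $f$ affine. This contradicts Lemma 1(a).

Hence both disturbances have range $\mathbb R$. Let $\phi,\psi$ be the log densities of $e_s,\tilde e_c$. Equation (7) holds with $\omega(y-x-t)$ in place of $\omega(y-x)$. Fixing $x,y$ with $\eta(y)\ne\xi(x)$ and varying $t$ shows that the analytic function $\omega$ is constant. It is nonzero because $e_s$ is not Gaussian. Symmetrically, $\tilde\omega=\psi'''/\psi''$ is a nonzero constant. Up to affine terms, $\phi$ and $\psi$ are thus multiples of $e^{\omega u}$ and $e^{\tilde\omega v}$.

The mixed derivative of (5) is
$$\phi''(y-x-t)=\psi''(f(x)-g(y)-\tau)\,f'(x)g'(y).$$
Fix $x$ and integrate in $y$. This shows that $e^{\omega(y-t)}$ is a constant multiple of $e^{-\tilde\omega(g(y)+\tau)}$ plus a function of $x_R$. By (5), the conditional density of $x_s$ therefore satisfies
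$$\log r(y\mid x_R)=\nu\, e^{-\tilde\omega(g(y)+\tau)}+h_1(y)+h_2(x_R) \tag{10}$$
for some constant $\nu$.

Let $k=k_{m-1}$. Put $j=s$ if $m\ge2$, and take any $j\in R$ if $m=1$. In both cases $s\in\{j,k\}$, and $j$ is a parent of $k$ in $\tilde G$. Let $Z=C_{m-1}\setminus\{j,k\}$. By (8) and (10), the density of $(\tilde x_j,\tilde x_k)$ given $x_Z$ has the form (9), with $b=\tilde b_{kj}$ and
$$L(y,w)=\nu_Z\exp\{-\tilde\omega(\tilde b_{cj}y+\tilde b_{ck}w)\}.$$
Here $\nu_Z$ is $\nu$ times a positive factor.

If $\nu=0$, the adjacent variables $x_j$ and $x_k$ are independent given $x_Z$, contrary to faithfulness.

If $\nu\ne0$, take a mixed difference of the logarithm of (9). For a small step this is possible on a set of $y$ of positive measure. The right side becomes a nonzero multiple of $L$, and the left side a function of $w-\tilde b_{kj}y$. It follows that
$$\tilde b_{cj}+\tilde b_{ck}\tilde b_{kj}=0.$$
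So $\tilde x_c$ equals $\tilde b_{ck}\tilde e_k+\tilde e_c$ plus a linear function of $\tilde x_Z$. The adjacent variables $x_c$ and $x_j$ are then independent given $x_Z$, again contrary to faithfulness. ∎

## Proof of Theorem 1

We first assume (i), and modify $\tilde M$ as in Lemma 2. This does not change its pattern.

*Step 1: the reversed edges form paths.* By Lemma 2, each node has at most one incoming and at most one outgoing reversed edge. So the reversed edges form disjoint directed paths $i_0\to\dots\to i_m$ in $M$. A parent of $i_0$ in $M$ would be a second parent of $i_0$ in $\tilde M$, so $i_0$ is a root. This gives condition 1 of Definition 4. Symmetrically, $i_m$ is a root in $\tilde M$.

For $j<l$, composing the equations along the path shows that $(x_{i_j},x_{i_l})$ is reversible after rescaling. Its disturbance is a combination of $e_{i_{j+1}},\dots,e_{i_l}$ with nonzero coefficients, so it is non-Gaussian by (F3).

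*Step 2: nodes off the paths.* Such a node $k$ has the same parents in both models. Given these parents, $\tilde e_k$ is a nondecreasing function of $e_k$, and the laws of both disturbances are fixed. Hence $\tilde e_k=h_k(e_k)$ for a single nondecreasing function $h_k$, and almost surely
$$f_k\Big(\sum_i b_{ki}x_i+e_k\Big)=\sum_i\tilde b_{ki}f_i(x_i)+h_k(e_k). \tag{11}$$

The vector $(x_{\mathrm{pa}(k)},e_k)$ has a density. Monotone functions are differentiable almost everywhere, and almost every point of a measurable set is a density point along each coordinate line. We may therefore differentiate (11) almost surely. For each parent $i$ this gives
$$f_k'(x_k)=h_k'(e_k)=(\tilde b_{ki}/b_{ki})\,f_i'(x_i).$$
Since $x_i$ and $e_k$ are independent, these derivatives are almost surely constant:
$$f_i'(x_i)=\kappa_i,\qquad f_k'(x_k)=\kappa_k,\qquad \tilde b_{ki}=\kappa_kb_{ki}/\kappa_i. \tag{12}$$
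The constants are positive, because $f_i$ maps $\{f_i'=0\}$ to a null set while $\tilde x_i$ has a density.

Next, every non-isolated node $j$ off the paths has the same mark in both models. By symmetry it suffices to suppose that $e_j$ is Gaussian and prove that $\tilde e_j$ is. If $j$ has parents, (11) shows that $dh_j$ equals uncountably many translates of $df_j$ on $\mathbb R$. So $h_j$ is affine by (F1).

If $j$ is a root, let $k$ be its first child in a causal order of $M$. Then $k$ is off the paths, and $x_j$ is independent of the vector formed by $e_k$ and the other parents of $k$. Varying that vector in (11) shows in the same way that $f_j$ is affine. In both cases $\tilde e_j$ is Gaussian.

*Step 3: children off a path.* Suppose a path node $i$ has a child off its path. By Step 1 that child lies on no path, so (12) applies. With Lemma 1(c), it shows that $f_i$ is affine. If two nodes of one path had such children, they would form a reversible pair with affine functions and a non-Gaussian disturbance, contrary to Lemma 1(a). This gives condition 2.

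*Step 4: marks on a path.* By Lemmas 1(a) and 2, all non-root disturbances on a path are exceptional in both models. Suppose that the root $x_{i_0}$ is Gaussian.

If $m\ge2$, Lemma 1(d) shows that $e_{i_1}$ and $b_{i_2i_1}e_{i_1}+e_{i_2}$ are both affine images of exponential variables. The modulus of such a characteristic function is asymptotic to a positive multiple of $1/|t|$. So the characteristic function of $e_{i_2}$ does not tend to zero, although $e_{i_2}$ has a density. This is impossible.

If $m=1$, one of the two nodes has a child off the path, since the component has at least three nodes. Its function is affine by Step 3. By Lemma 1(d) and (b), so is that of the other node, contrary to Lemma 1(a).

Thus $x_{i_0}$ is non-Gaussian, and symmetrically so is $\tilde x_{i_m}$. The paths are free chains and all marks agree. This proves (ii) and the last assertion of the theorem.

*Step 5: the converse.* We use two facts about faithfulness. First, every DAG has a faithful linear Gaussian model (Spirtes et al. 1993). Second, if we keep its coefficients and let new disturbance densities converge to the Gaussian ones in $L^1$, the resulting systems are eventually faithful. Indeed, a conditional independence holding infinitely often would pass to the limit along a subsequence on which all marginal densities converge almost everywhere (see also Lauritzen 2024).

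Let $D^*$ arise from $D$ by reversing disjoint free chains. On each chain, call the node with children off the chain its *anchor*; if there is none, choose any node. The anchor splits the chain into two arms, either of which may be empty. Let $G^0$ be the DAG in which all arms point away from their anchors. It has the same skeleton and unshielded colliders as $D$ and $D^*$.

Take a faithful Gaussian model on $G^0$. Rescale its variables so that the anchors have variance one and the coefficients on the arms equal one. The variances along an arm are then $1+\sigma_l^2$, with $0<\sigma_1^2<\sigma_2^2<\cdots$.

Replace each anchor and its arms by the variables $x_l$ of (2), centred and multiplied by $\sqrt N$. Give $\gamma_0$ shape $N$ and $T_l$ shape $N/\sigma_l^2$. The two arms of a chain share $\gamma_0$, and all other gamma variables are independent. By Stirling's formula and Scheffé's lemma, the new disturbance densities converge in $L^1$ to the original Gaussian ones as $N\to\infty$. At every other node marked non-Gaussian, truncate the Gaussian disturbance to $[-N,N]$. For large $N$ the model is faithful.

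By Section 5, the increasing transformation in (2) turns any one arm of an anchor inward and leaves all equations outside that arm and anchor intact. One choice of arms gives a model instantiating $D$, and the opposite choice gives one instantiating $D^*$. Both are faithful, and they have the same copula. Finally, if $\tilde D$ has the pattern of $D^*$, the theorem of Hoyer et al. (2008) gives an instantiation of $\tilde D$ with the same distribution as that of $D^*$. This proves (i). ∎

## Proof of the corollaries

In Steps 1–3 above we used only that no node is isolated. Under either hypothesis of Corollary 1 no reversed path can exist, since it would contain both a leaf and a non-root node with an exceptional disturbance. Step 2 then shows that the marks agree, and (12) gives the coefficients.

For Corollary 2, equal patterns give equal families of distributions by the theorem of Hoyer et al., and hence equal families of copulas. Conversely, truncating Gaussian disturbances as in Step 5 shows that every `ngDAG` has an instantiation with no exceptional disturbance. If a second `ngDAG` yields the copula of this model, Corollary 1 shows that the two patterns are equal. ∎
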